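# How Rare Can a Treatment Be? Minimax Donor Counts for Causal Matrix Completion under Multiple Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When $L$ treatment levels share rank-$r$ unit factors, a rare treatment can borrow information from the common ones. We determine how many units must still receive the rare treatment when the assignment of the common ones is confounded. The assignment may depend arbitrarily on the unit factors, and on the item factors through one of $K$ latent item types. For polynomially large matrices, the number of donors necessary and sufficient for mean squared error $\varepsilon$ is $\min\{rL^K,r^2L\}/\varepsilon$, up to logarithmic factors. Each item type thus multiplies the cost by $L$, until the cost saturates at about $1+\log_L r$ types. Below saturation, if the types are recorded, a polynomial-time estimator attains the rate up to constants and uses no anchor submatrix. Identification is cheaper than estimation: for generic factors and every assignment, fewer than $2rL$ units of any pool lack identified synthetic weights.

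## 1 Introduction

Counterfactual prediction from observational data often rests on a low-rank model. A unit's unobserved outcome is written as a weighted combination of the outcomes of *donors*, the units that received the treatment of interest. Synthetic Nearest Neighbors (Agarwal et al., 2023) learns the weights from a fully observed anchor submatrix, and it allows the assignment to depend on the latent factors.

With several treatment levels, a rare level seldom has anchors of its own. Luo and Zhang (2026) observed that the weights can be learned from other levels whenever the unit factors are shared. Their Mixed Synthetic Nearest Neighbors (MSNN) estimator does so, and they quantify its gain by counting anchors under completely random assignment.

This leaves open how rare the treatment can be. If the common levels revealed the unit factors, estimating its outcomes would be an $r$-dimensional regression, requiring about $r/\varepsilon$ donors. Under confounding they need not do so. Two groups that never share a treatment reveal their factors in unrelated coordinate systems, and only donors can make up the difference. MSNN matches units exactly on at least $r$ columns, which can split the donors into $L^r$ groups. We ask how much of this splitting is unavoidable.

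The answer depends on how much the assignment knows about the items. If it distinguishes $K$ item types, the effective dimension of the problem is
$$p=\min\{rL^K,\ r^2L\}.$$
Confounding through the units alone costs a factor $L$, however irregular the assignment is. Logarithmically many item types raise the factor to $rL$, and even complete knowledge of every item factor raises it no further.

We make three contributions.

1. We prove that, for generic factors and enough items, any $rL+1$ units contain one whose synthetic weights are identified. This holds for every assignment, and the number is sharp (Theorem 2.3).
2. We give anchor-free estimators whose risk with about $N$ donors is $p/N$, up to logarithmic factors. The common treatments need not satisfy positivity or independence (Theorems 4.4 and 4.5).
3. We prove a matching lower bound for all $r,L\ge2$ and $K\ge1$, by encoding a decision tree in the item factors (Theorem 4.6).

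## 2 Preliminaries

There are $m$ units with factors $u_a\in\mathbb R^r$, $n$ *side items*, and $L$ treatment levels, where $r,L\ge2$. Item $b$ has factors $V_b=(v_b^{(d)})_{d\in[L]}$. We observe the assignment $D\in[L]^{m\times n}$ and the outcomes
$$Y_{ab}=M_{ab}+\epsilon_{ab},\qquad M_{ab}=\langle u_a,v_b^{(D_{ab})}\rangle .$$

One further item is the *target*. Under the rare treatment its factor is $\theta$, and its expected outcomes are $A_a=\langle u_a,\theta\rangle$. We observe $Y_a=A_a+\epsilon_a$ only for $a$ in the donor set $S$.

**Problem Statement.** Estimate the counterfactual column $A$ with small risk
$$\mathcal R(\hat A)=\frac1m\,\mathbb E\|\hat A-A\|^2 .$$
Some averaging over units is necessary. If one non-donor alone receives a certain level on all side items, we can negate its factor and that level's item factors without changing the data.

**Assumption 2.1** (Selection on unit factors and item types). Each side item has a type $\tau(b)$, taking at most $K$ values. We condition on $U=(u_a)$, $\theta$, $\tau$ and $D$, which are arbitrary. The pairs $(V_b,(\epsilon_{ab})_a)$ are then independent across $b$, and the law of $V_b$ depends only on $\tau(b)$.

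**Assumption 2.2** (Rare treatment). Given all side factors and side outcomes, the indicators $\mathbf 1\{a\in S\}$ and the noises $\epsilon_a$ are mutually independent. The conditional probability $\pi_a$ that $a\in S$ lies in $[N/m,\kappa N/m]$.

**Justification.** For $K=1$, the assignment may use the unit factors in any way but ignores the item factors. For $K=n$, the item laws may be point masses, which gives unrestricted selection on latent factors. Intermediate values describe a platform that reacts to product categories, or a policy that reacts to economic regimes. A unit may receive different levels on items of the same type. The propensities $\pi_a$ are unknown and may also be confounded.

### 2.1 Identification

Say that unit $i$ is *synthesized* by a set $S'$ of other units if there are weights $\beta$ such that $u_i'=\sum_{a\in S'}\beta_au_a'$ for **every** system of factors $(U',V')$ in $\mathbb R^r$ that produces $M$ under $D$. The side means then determine valid weights, and $A_i=\sum_a\beta_aA_a$.

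**Theorem 2.3** (Identification under every assignment). *Let $n>r$ and*
$$\Delta=\Big\lfloor rL+\frac{r^2(L-1)}{n-r}\Big\rfloor .$$
*For Lebesgue-almost every $(U,V)$ and every $D$, each set of units has at most $\Delta$ members that are not synthesized by its other members. If $m\ge rL$, some assignment and set have $rL$ such members.*

The proof is in Appendix B.1. We have $\Delta<2rL$ for $n\ge2r$, and $\Delta=rL$ for $n>r+r^2(L-1)$.

## 3 From MSNN to Stratification: Data Integration without Anchors

For a set $J$ of side items, a *stratum of $J$* is a maximal set of units whose treatments agree on $J$. The rows of a mixed anchor lie in one stratum of its columns, and MSNN learns the weights from those same columns. We stratify on only $K$ columns and learn the weights from all columns.

### 3.1 Recorded item types

Let $n_k$ be the number of items of type $k$ and $w_k=n_k/n$. Empty types are discarded.

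**Algorithm 1.**

1. Draw a pivot item $b_k$ uniformly from each type, independently. Each stratum $Z$ of the pivots has a treatment word $z=(z_k)_k$.
2. For $a\ne a'$, let $O_{kd}(a,a')$ be the set of type-$k$ items on which both units receive $d$. Let $\Gamma^{kd}_{aa'}$ be the average of $Y_{ab}Y_{a'b}$ over this set. Diagonal entries and empty averages are zero.
3. In each stratum $Z$, take eigenvectors for the $\min(r,|Z|)$ largest eigenvalues of $\hat G_Z=\sum_kw_k\Gamma^{kz_k}|_{Z\times Z}$. Extend them by zero, and let $\mathcal S\subseteq\mathbb R^m$ be their joint span.
4. Let $H_{S'}$ be the orthogonal projection of $\mathbb R^{S'}$ onto the restriction of $\mathcal S$ to $S'$. Output
$$\hat A_a=\sum_{a'\in S\setminus\{a\}}(H_{S\cup\{a\}})_{aa'}\,Y_{a'}.\tag{1}$$

The algorithm runs in polynomial time. Like MSNN, it returns a weighted combination of donor outcomes.

### 3.2 Latent item types

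Let $\mu$ be the incoherence parameter of Assumption 4.3 below. Put $\Lambda=\log(3\mu rmn)$ and $t=8\mu r\Lambda$. Let $\mathcal N$ be a $(1/m)$-net of the ball of radius $\sqrt{\mu r}$ in $\mathbb R^r$, with $\log|\mathcal N|\le r\Lambda$. "Clipping" means coordinatewise truncation to $[-1,1]$.

For $\hat U\in\mathbb R^{m\times r}$, let $\mathcal S(\hat U,J)$ be the space of vectors that are linear functions of $\hat u_a$ on each stratum of $J$. This space increases with $J$ and has dimension at most $rL^{|J|}$.

**Algorithm 2.** If $n<2t$, output zero. Otherwise:

1. Split the side items into $B_1,B_2$ by fair coins. Form $T\subseteq B_1$ by keeping each item independently with probability $2t/n$.
2. On each half separately, compute the least squares fit $\hat M$ to $Y$ among the clipped arrays $(\langle u'_a,v_b'^{(D_{ab})}\rangle)_{ab}$ whose factor coordinates are multiples of $1/(rmn)$ in $[-1,1]$.
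3. Let $\mathcal W=\mathcal N^{T\times[L]}$. For $W\in\mathcal W$, define $\hat U^W$ by
$$\hat u_a^W\in\arg\min_{\|u\|\le1}\sum_{b\in T}\big(\langle u,W_{b,D_{ab}}\rangle-\hat M_{ab}\big)^2 .$$
4. Build a finite set $\mathcal F$ in one of two ways.
   - **(a)** Take the clipped vectors $\hat U^W\vartheta$ with $W\in\mathcal W$ and $\vartheta\in\mathcal N$.
   - **(b)** Choose $\hat W$ minimizing $\sum_{b\in B_2}\operatorname{dist}^2(\hat M_{\cdot b},\mathcal S(\hat U^W,\{b\}))$. For each $J\subseteq B_2$ with $|J|\le K$, take a smallest $1$-net of the ball of radius $\sqrt m$ in $\mathcal S(\hat U^{\hat W},J)$. Clip the union of these nets.
5. Output a minimizer of $\sum_{a\in S}(Y_a-f_a)^2$ over $f\in\mathcal F$.

This algorithm uses exhaustive search. Its role is to establish the statistical rate.

## 4 Theoretical results

### 4.1 Additional assumptions

As in Luo and Zhang (2026), each level is first rescaled to a common range. Let $\mathcal V$ consist of $\theta$ and the supports of all the $v_b^{(d)}$. Define
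$$\Sigma_{kd}=\mathbb E\big[v_b^{(d)}v_b^{(d)\top}\big]\ \text{ for }\tau(b)=k,\qquad \Sigma_z=\sum_kw_k\Sigma_{kz_k}.$$

**Assumption 4.1** (Bounded outcomes). $|\langle u_a,v\rangle|\le1$ for all $a$ and all $v\in\mathcal V$.

**Assumption 4.2** (Sub-Gaussian noise). Given $V_b$, the $\epsilon_{ab}$ are independent and satisfy $\mathbb Ee^{s\epsilon_{ab}}\le e^{s^2/2}$ for all real $s$. The $\epsilon_a$ satisfy the same bound under the conditioning of Assumption 2.2.

**Assumption 4.3** (Incoherence). Every $\Sigma_z$ is nonsingular, and $vv^\top\preceq\mu r\Sigma_z$ for all $v\in\mathcal V$.

The last assumption is a quantitative form of subspace inclusion, and it forces $\mu\ge1$. It holds with constant $\mu$ if $\|v\|^2=O(r)$ and $\Sigma_z\succeq cI$. A single type need not span $\mathbb R^r$, and nothing is assumed about the spectrum of $U$.

### 4.2 Finite-sample bounds

Throughout, $C$ denotes an absolute constant whose value may change.

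**Theorem 4.4** (Recorded types). *Under Assumptions 2.1, 2.2 and 4.1–4.3, Algorithm 1 satisfies*
$$\mathcal R\le10\kappa\mu\Big(\frac{rL^K}{N}+rL\sqrt{\frac Kn}\Big).$$

**Theorem 4.5** (Latent types). *Under the same assumptions:*

*(a) For every $K$, Algorithm 2(a) satisfies*
$$\mathcal R\le C\kappa\mu\Lambda^2\Big(\frac{r^2L}{N}+\frac{r^2}{n}\Big).$$

*(b) If $L^{K-1}\le r$, Algorithm 2(b) satisfies*
$$\mathcal R\le C\Lambda\frac{rL^K}{N}+C\kappa\mu^2\Lambda^2r^3L\Big(\frac1m+\frac1n\Big).$$

**Theorem 4.6** (Lower bound). *Let $p=\min\{rL^K,r^2L\}$, $n\ge r$ and $m\ge\max(p,N)$. For every estimator, even one that knows the types, some instance satisfying the assumptions with $\mu=44$ and $\kappa=1$ has*
$$\mathcal R\ge\frac1{512}\min\Big\{1,\frac pN\Big\}.$$

The proofs are in Appendices B.2–B.5.

### 4.3 Sample efficiency for large matrices

Substituting into the three theorems gives the main result.

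**Corollary 4.7** (Minimax rate). *Fix $\mu\ge44$ and $\kappa\ge1$, and let $p\le N\le m$.*

*(i) If $m,n\ge r^2N$, then, whether or not the types are recorded,*
$$\frac{p}{512N}\ \le\ \inf_{\hat A}\sup\mathcal R(\hat A)\ \le\ C\kappa\mu^2\Lambda^2\,\frac pN .$$

*(ii) If the types are recorded, $L^{K-1}\le r$ and $n\ge N^2$, the minimax risk is $\Theta(rL^K/N)$, and Algorithm 1 attains it.*

**Remark 4.8** (Identification versus estimation). For $\mu>44$, the lower bound persists for generic factors, with any smaller constant. Shrink the $u_a$ in the hard instances slightly, perturb them generically, and add a tiny bounded perturbation with a density to each $V_b$. The assumptions still hold. The noise in these instances is Gaussian, so the law of the data moves arbitrarily little in total variation, and clipping makes the loss bounded. Hence estimation can have dimension of order $r^2L$ even when Theorem 2.3 leaves fewer than $2rL$ units without identified weights.

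#### 4.3.1 Case study: completely random assignment

Suppose the item factors are i.i.d., the $D_{ab}$ are independent and uniform, and $\pi_a=N/m$. For generic factors, the span conditions of MSNN require an anchor with at least $r$ rows and $r$ columns. By the first-moment count of Luo and Zhang (2026), a given entry has such an anchor with probability at most
$$\binom mr\Big(\frac Nm\Big)^r\binom nrL^{-r^2}\le\Big(\frac{e^2Nn}{r^2L^r}\Big)^r .$$
MSNN therefore needs $Nn\gtrsim r^2L^r$, which is exponential in the rank.

Here $K=1$, so there are no types to record. For constant $\mu$, Algorithm 1 reaches risk $\varepsilon$ with $N=O(rL/\varepsilon)$ and $n=O(r^2L^2/\varepsilon^2)$. The same guarantee holds if an adversary who sees $U$ chooses $D$.

## 5 Conclusions and Future work

Shared unit factors make a rare treatment learnable from polynomially many donors, however the common treatments are assigned. Compared with knowing the unit factors, confounding multiplies the required number by $\min\{L^K,rL\}$, up to logarithms.

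We have not determined whether the logarithms in Theorem 4.5 are necessary, nor the optimal dependence on $m$ and $n$. We also give no efficient algorithm for latent types or for the saturated regime.

## Appendix A. Related Works

The shared-factor model comes from Agarwal et al. (2020) and Luo and Zhang (2026). The guarantees of the latter, and of Agarwal et al. (2023, 2026), are entry-wise and assume well-conditioned anchors. Ours average over one column and assume no anchors. Bordino et al. (2026) obtain local minimax rates for pooling layers under staggered adoption, with the rank treated as constant. Mehrotra et al. (2026) give row-wise guarantees for two treatments under conditions on the propensities.

The closest guarantee we know for arbitrary patterns is that of Hazan et al. (2015), who learn a linear label from low-rank vectors with missing coordinates. In ambient dimension $nL$, their sample bound is $(nL)^{O(\lambda^{-1}\log(1/(\lambda\varepsilon)))}$ for a regularity parameter $\lambda$. Their learner is agnostic and runs in time polynomial in the sample size. Theorem 4.5(a) assumes a correctly specified model, allows noisy covariates, and lowers the count to the nearly optimal $\tilde O(r^2L/\varepsilon)$.

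Distribution-free completion (Hazan et al., 2023) controls averages over large sets of entries, in which a rare column has negligible weight. Bounds for pattern-by-pattern regression (Ayme et al., 2022) depend on the diversity of the missingness patterns. Here all $m$ patterns may be distinct even when $K=1$.

Several ingredients are borrowed:

- Averaging products over common observations follows Xiong and Pelger (2023) and Zhu et al. (2022).
- Predictor (1) and its leave-one-out analysis are adapted from Vovk (2001) and Forster and Warmuth (2002).
- Theorem 2.3 adapts the stress argument of Connelly (2005). Király et al. (2015) and Pimentel-Alarcón et al. (2016) develop the algebraic theory for a given pattern.
- Writing a branching computation as a linear system is classical (Valiant, 1979).

## Appendix B. Proofs

### B.1 Proof of Identification

Fix $D$ and a set $S_0$ of $s>\Delta$ units. Let $\varphi$ be the polynomial map from the factors to $(M_{ab})_{a\in S_0,b\in[n]}$. Its image is a coordinate projection of the set of $s\times nL$ matrices of rank at most $r$. That set has dimension $r(s+nL-r)$, which is less than $sn$ because $s>\Delta$. Hence $F\circ\varphi\equiv0$ for some nonzero polynomial $F$. Choose $F$ of least degree.

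Some partial derivative $\partial_{ib}F$ is a nonzero polynomial of smaller degree. By minimality, $(\partial_{ib}F)\circ\varphi$ is not identically zero, so it is nonzero almost everywhere. Differentiating $F\circ\varphi\equiv0$ with respect to $v_b^{(D_{ib})}$ gives
$$\sum_{a\in S_0:\,D_{ab}=D_{ib}}\partial_{ab}F(M)\,u_a'=0$$
for every $(U',V')$ producing $M$. The coefficients depend only on $M$. Thus, outside a null set, $i$ is synthesized by $S_0\setminus\{i\}$.

Discard the null sets of the finitely many pairs $(D,S_0)$. If a set had more than $\Delta$ unsynthesized members, taking those members as $S_0$ would give a contradiction.

For sharpness, take $L$ groups of $r$ units, and give group $d$ level $d$ on every item. Let any remaining units follow group 1. We may double the factors of the units receiving level $d$ and halve all $v_b^{(d)}$ without changing $M$. A relation valid for all factorizations must therefore hold within each group separately. It is then trivial, because $r$ generic vectors are linearly independent. ∎

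### B.2 Two regression lemmas

When applying these lemmas to the target column, we condition on the side factors, the side outcomes and the algorithm's coins. Assumption 2.2 gives, for every vector $h$,
$$\frac1m\|h\|^2\le\frac1N\sum_a\pi_ah_a^2\le\frac\kappa m\|h\|^2.\tag{2}$$

**Lemma B.1.** *If $\dim\mathcal S\le p_0$, predictor (1) satisfies*
$$\mathcal R\le\frac{2\kappa}m\,\mathbb E\operatorname{dist}^2(A,\mathcal S)+\frac{6p_0}N .$$

*Proof.* The value $\hat A_a$ does not depend on whether $a\in S$. Therefore
$$\sum_a\pi_a\mathbb E(\hat A_a-A_a)^2=\mathbb E\sum_{a\in S}(\hat A_a-A_a)^2 .$$
For $a\in S$ we have $\hat A_a=(H_SY)_a-(H_S)_{aa}Y_a$. Let $f$ be the projection of $A$ onto $\mathcal S$. Given $S$,
$$\mathbb E\|H_SY-A_S\|^2\le\|(f-A)_S\|^2+p_0,\qquad \mathbb E\sum_{a\in S}(H_S)_{aa}^2Y_a^2\le2\operatorname{tr}H_S\le2p_0 .$$
The sum is thus at most $2\sum_a\pi_a(f_a-A_a)^2+6p_0$. Now apply (2). ∎

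We use the elementary fact that $\mathbb E\max_{f\in\mathcal F}\zeta_f\le\log|\mathcal F|$ whenever $\mathbb Ee^{\zeta_f}\le1$ for every $f$. Suppose that for each $f$ the variables $(X_j^f)_j$ are independent and lie in $[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, this fact gives
$$\mathbb E\max_{f\in\mathcal F}\sum_j\big(\mathbb EX_j^f-2X_j^f\big)\le2\log|\mathcal F|.\tag{3}$$

**Lemma B.2.** *Let $x$ and the members of a finite set $\mathcal F$ have coordinates in $[-1,1]$. Observe each $x_a$ independently with probability $\pi_a$, with independent noise as in Assumption 4.2. The least squares fit $\hat f\in\mathcal F$ satisfies*
$$\mathbb E\sum_a\pi_a(\hat f_a-x_a)^2\le4\min_{f\in\mathcal F}\sum_a\pi_a(f_a-x_a)^2+24\log|\mathcal F| .$$

*Proof.* Write $h=f-x$ and $\hat h=\hat f-x$. Let $S$ be the observed set and $\alpha$ the minimum on the right. Comparing $\hat f$ with the minimizer gives $\mathbb E\sum_S\hat h_a^2\le\alpha+2\mathbb E\sum_S\epsilon_a\hat h_a$. Hence
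$$\mathbb E\sum_S\hat h_a^2\le2\alpha+\mathbb E\max_f\sum_S(4\epsilon_ah_a-h_a^2)\le2\alpha+8\log|\mathcal F|,$$
because $\mathbb E\exp((4\epsilon_ah_a-h_a^2)/8)\le1$. Finally, (3) with $X_a^f=\mathbf 1\{a\in S\}h_a^2/4$ gives
$$\mathbb E\sum_a\pi_a\hat h_a^2\le2\mathbb E\sum_S\hat h_a^2+8\log|\mathcal F| .\qquad∎$$

By (2), Step 5 of Algorithm 2 therefore satisfies
$$\mathcal R\le\frac{4\kappa}m\,\mathbb E\min_{f\in\mathcal F}\|f-A\|^2+\frac{24}N\,\mathbb E\log|\mathcal F|.\tag{4}$$

### B.3 Proof of Theorem 4.4

For a stratum $Z$ with word $z$, put $G_Z=U_Z\Sigma_zU_Z^\top$ and $e_Z=\|\hat G_Z-G_Z\|_{\rm op}$. Assumption 4.3 gives $A_ZA_Z^\top\preceq\mu rG_Z$. Since $G_Z$ has rank at most $r$, Weyl's inequality shows that every unit vector $y$ orthogonal to the selected eigenvectors satisfies
$$y^\top G_Zy\le\lambda_{r+1}(\hat G_Z)+e_Z\le2e_Z .$$
Consequently $\operatorname{dist}^2(A,\mathcal S)\le2\mu r\sum_Ze_Z$.

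Put $\xi^{kd}_{aa'}=\Gamma^{kd}_{aa'}-u_a^\top\Sigma_{kd}u_{a'}$ when $a\neq a'$ and $O_{kd}(a,a')\ne\emptyset$, and put $\xi^{kd}_{aa'}=0$ otherwise. The averaged products are independent, with mean $u_a^\top\Sigma_{kd}u_{a'}$ and second moment at most 4. In the first case we thus have
$$\mathbb E(\xi^{kd}_{aa'})^2\le4/|O_{kd}(a,a')| .$$
For two units of $Z$, the set $O_{kz_k}(a,a')$ contains $b_k$ and so is nonempty. The diagonal entries of $G_Z$ lie in $[0,1]$. Hence
$$e_Z\le1+\sum_kw_k\big\|\xi^{kz_k}|_{Z\times Z}\big\|_F .$$

The overlaps may be very small, but a pair with a small overlap rarely shares a stratum. Fix $k$, condition on the other pivots, and let $Z'$ be one of their strata. The pivot $b_k$ splits $Z'$ into parts $Z_d$, $d\in[L]$. A pair from $Z'$ lies in $Z_d$ with probability $|O_{kd}(a,a')|/n_k$, independently of the outcomes. The overlap sizes cancel, giving
$$\mathbb E\big\|\xi^{kd}|_{Z_d\times Z_d}\big\|_F^2\le4|Z'|^2/n_k .$$
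Take square roots and sum over $d$, $Z'$ and $k$:
$$\mathbb E\sum_Ze_Z\le L^K+2Lm\sum_k\frac{w_k}{\sqrt{n_k}}\le L^K+2Lm\sqrt{K/n}.$$
Lemma B.1 with $p_0=rL^K$, together with $N\le m$, proves the theorem. ∎

### B.4 Proof of Theorem 4.5

The risk is always at most 4. After enlarging $C$, we may therefore assume $n\ge2t$ in part (a) and $n\ge32\mu r^2\Lambda$ in part (b).

Put $\bar\Sigma_a=\frac1n\sum_b\Sigma_{\tau(b),D_{ab}}$. This is a convex combination of the $\Sigma_z$, so $vv^\top\preceq\mu r\bar\Sigma_a$ for all $v\in\mathcal V$. Change latent coordinates so that $\bar\Sigma_1=I$, which does not affect the data. Then $\|v\|^2\le\mu r$ on $\mathcal V$, and $\|u_a\|^2=u_a^\top\bar\Sigma_1u_a\le1$.

**Step 1: denoising.** A matrix of rank at most $r$ with entries in $[-1,1]$ has a factorization in dimension $r$ with all factor entries in $[-1,1]$. Indeed, choose a row basis of maximal volume and apply Cramer's rule.

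Apply this to the $m\times nL$ matrix of all side means. Rounding the factors to the grid changes each entry by at most $2/(mn)$. Lemma B.2, with all probabilities equal to one, then gives on each half
$$\mathbb E\|\hat M-M\|_F^2\le Cr(m+nL)\Lambda.\tag{5}$$

**Step 2: one candidate embedding is accurate.** Let $W^*\in\mathcal W$ approximate the true factors of the items in $T$ within $1/m$. Write $\hat u_a=\hat u_a^{W^*}$ and $\rho_a=\sup_{v\in\mathcal V}\langle\hat u_a-u_a,v\rangle^2$. We claim that
$$\frac1m\mathbb E\sum_a\rho_a\le C\mu r^2\Lambda\Big(\frac1n+\frac Lm\Big),\qquad \mathbb E\log|\mathcal W|\le8\mu r^2L\Lambda^2.\tag{6}$$
The second bound follows from $\mathbb E|T|=t$.

For the first, we use the matrix Chernoff bound (Tropp, 2012). If independent $r\times r$ matrices satisfy $0\preceq X_b\preceq RI$ and $\sum_b\mathbb EX_b=tI$, then $\sum_bX_b\succeq(t/2)I$ except with probability at most $re^{-t/(8R)}$.

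Let $Q_a$ have rows $v_b^{(D_{ab})}$, $b\in T$. Then $Q_a^\top Q_a$ is a sum of independent terms with total mean $t\bar\Sigma_a$. Whitening by $\bar\Sigma_a$ and taking $R=\mu r$ shows that
$$Q_a^\top Q_a\succeq(t/2)\bar\Sigma_a$$
except with probability $re^{-\Lambda}\le1/m$. On the exceptional event we use $\rho_a\le4\mu r$.

Let $e_a=(\hat M_{ab}-M_{ab})_{b\in T}$. Since $u_a$ is feasible in Step 3 of the algorithm, the triangle inequality gives
$$\|Q_a(\hat u_a-u_a)\|\le2\|e_a\|+2\sqrt{|T|}/m .$$
Outside the exceptional event, therefore,
$$\rho_a\le\frac{2\mu r}t\|Q_a(\hat u_a-u_a)\|^2\le\frac{16\mu r}t\Big(\|e_a\|^2+\frac{|T|}{m^2}\Big).$$
Given $B_1$, the set $T$ is independent of $\hat M-M$. So $\mathbb E\sum_a\|e_a\|^2$ is $2t/n$ times the left side of (5) for $B_1$. This proves (6).

**Step 3: part (a).** Choose $\vartheta\in\mathcal N$ within $1/m$ of $\theta$. The clipped vector $\hat U^{W^*}\vartheta$ has squared error at most $2\rho_a+2/m^2$ in coordinate $a$. Also $\log|\mathcal F|\le\log|\mathcal W|+r\Lambda$. Now (4), (6) and $N\le m$ give part (a).

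**Step 4: the selected embedding fits fresh items.** Write $\mathcal S_b^W=\mathcal S(\hat U^W,\{b\})$. The vector $(\langle\hat u_a,v_b^{(D_{ab})}\rangle)_a$ lies in $\mathcal S_b^{W^*}$, and its squared distance from $M_{\cdot b}$ is at most $\sum_a\rho_a$. The definition of $\hat W$ and the triangle inequality give
$$\sum_{b\in B_2}\operatorname{dist}^2(M_{\cdot b},\mathcal S_b^{\hat W})\le2n\sum_a\rho_a+8\big\|(\hat M-M)|_{B_2}\big\|_F^2.\tag{7}$$

Condition on the split, on $T$, and on the factors and outcomes in $B_1$. This fixes all the spaces $\mathcal S_b^W$, while the columns in $B_2$ remain independent with their original laws. Let $g_b(W)$ be the conditional mean of $\operatorname{dist}^2(M_{\cdot b},\mathcal S_b^W)$, a variable with values in $[0,m]$. Apply (3) over $\mathcal W$ to these variables divided by $m$, and then use (5)–(7):
$$\frac1{mn}\mathbb E\sum_{b\in B_2}g_b(\hat W)\le C\mu r^2L\Lambda^2\Big(\frac1m+\frac1n\Big).\tag{8}$$

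**Step 5: part (b).** The hypothesis $L^{K-1}\le r$ implies $K\le r$. Call type $k$ *large* if $n_k\ge16\Lambda$, and let $n_k'$ count its items in $B_2$. By the scalar Chernoff bound, all large types have $n_k'\ge n_k/4$, except with probability $re^{-\Lambda}\le1/m$. Work on this event.

The other types have total weight at most $16r\Lambda/n\le1/(2\mu r)$, and every $\Sigma_{kd}\preceq\mu r\Sigma_z$. They therefore contribute at most $\Sigma_z/2$ to $\Sigma_z$. Hence, for every word $z$,
$$\theta\theta^\top\preceq8\mu r\sum_{k\text{ large}}\frac{n_k'}n\,\Sigma_{kz_k}.$$

From each large type choose $b_k\in B_2$ minimizing $g_b(\hat W)$, and let $J=\{b_k\}$. For a stratum $Z$ of $J$ with word $z$, let $\Pi_Z$ project onto the orthogonal complement of the columns of $\hat U_Z^{\hat W}$. Consider
$$\sum_Z\operatorname{tr}\big(\Pi_ZU_Z\Sigma_{kz_k}U_Z^\top\big).$$
This is the mean squared distance from an independent copy of $M_{\cdot b_k}$ to $\mathcal S(\hat U^{\hat W},J)$. That space contains $\mathcal S_{b_k}^{\hat W}$, so the quantity is at most $g_{b_k}(\hat W)$. It follows that
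$$\operatorname{dist}^2\big(A,\mathcal S(\hat U^{\hat W},J)\big)=\sum_Z\operatorname{tr}\big(\Pi_ZU_Z\theta\theta^\top U_Z^\top\big)\le\frac{8\mu r}n\sum_{b\in B_2}g_b(\hat W).$$

The projection of $A$ has norm at most $\sqrt m$, so some member of $\mathcal F$ is at most 1 farther from $A$ than this space is. The exceptional event adds at most 4 to $\mathbb E\min_f\|f-A\|^2$. Finally,
$$\log|\mathcal F|\le K\log(n+1)+rL^K\log(1+2\sqrt m)\le2rL^K\Lambda .$$
Substituting these bounds and (8) into (4) proves part (b). ∎

### B.5 Proof of Theorem 4.6

We hide a table of order $p$ independent signs in the factors. A unit's treatments route one table entry to its target outcome, while the side outcomes reveal nothing about the table.

**The tree.** Start with $q=1$. While fewer than $K-1$ numbers have been recorded and $\ell=\min\{L,\lfloor r/(4q)\rfloor\}\ge2$, record $\ell$ and multiply $q$ by it. This produces $\ell_1,\dots,\ell_H\in[2,L]$ with $H\le K-1$. Either all $K-1$ numbers equal $L$, or $q>r/8$. Thus
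$$\min\{L^{K-1},r/8\}\le q=\prod_h\ell_h\le\max\{1,r/4\}.$$

Take a rooted tree of height $H$ whose nodes at height $h\ge1$ have $\ell_h$ children. It has $q$ leaves, at most $q2^{-h}$ nodes at height $h$, and at most $2q-1\le r/2$ nodes in total. For a node $\nu$ at height $h\ge1$, let $\nu d$ denote its child number $\min(d,\ell_h)$.

Write $u\in\mathbb R^r$ as $(x,y)$, with one coordinate $y_\nu$ per node and the remaining coordinates in $x$. Let $s$ be the largest power of two not exceeding $r/2$. Let $\eta_1,\dots,\eta_s$ be the rows of an $s\times s$ Hadamard matrix, padded with zeros to the length of $x$.

A *cell* is a triple $(\lambda,d,l)$ of a leaf, a level and an index in $[s]$. The number of cells is $P=qLs\in[p/32,p]$. Put $\delta^2=\min\{1/4,P/(8N)\}$. For a table $\omega\in\{\pm\delta\}^P$, define
$$c_{\lambda d}=\frac1s\sum_l\omega(\lambda,d,l)\,\eta_l .$$
Then $\langle c_{\lambda d},\eta_l\rangle=\omega(\lambda,d,l)$ and $\|c_{\lambda d}\|=\delta$.

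**The items.** The types are $0,\dots,H$. Type $h\ge1$ has $\lceil(3/4)^hn/8\rceil$ items, and type 0 has the rest. If $H\ge1$, then $8H\le4\cdot2^H\le4q\le r\le n$. So type 0 always has at least $n/2$ items. We specify factors as linear forms in $u$.

- An item of type $h\ge1$ draws a uniform node $\nu$ at height $h$. Its factor under level $d$ is $y_\nu-y_{\nu d}$.
- With probability $1/2$, an item of type 0 draws a uniform leaf $\lambda$. Its factor under level $d$ is $y_\lambda-\langle c_{\lambda d},x\rangle$.
- Otherwise, an item of type 0 is a *probe*. It draws a uniform coordinate of $x$, which is its factor under every level.

The target factor $\theta$ is $y_{\rm root}$.

**The units.** Divide the units among the cells as evenly as possible, so that each cell has at most $2m/P$ units. A unit of cell $(\lambda,d,l)$ receives level $z_h$ on every item of type $h$. Here $z_0=d$, and $z_H,\dots,z_1$ spell the path from the root to $\lambda$. Its factor is given by
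$$x=\eta_l,\qquad y_{\lambda'}=\omega(\lambda',d,l)\ \text{ for every leaf }\lambda',\qquad y_\nu=y_{\nu z_h}\ \text{ at height }h\ge1 .$$

Its target mean is $\omega(\lambda,d,l)$. Its side means are coordinates of $\eta_l$ on probes and zero on all other items. Take standard Gaussian noise and $\pi_a=N/m$. The types, the assignment and the law of the side outcomes do not depend on $\omega$. All potential means lie in $[-1,1]$, because $\delta\le1/2$.

**Incoherence.** Fix any word $z$. The form $Q(u)=u^\top\Sigma_zu$ is a weighted sum of squares, with the following weights.

| Linear form | Weight at least |
|---|---|
| $y_\nu-y_{\nu z_h}$, for $\nu$ at height $h\ge1$ | $(3/2)^h/(8q)$ |
| $y_\lambda-\langle c_{\lambda z_0},x\rangle$ | $1/(4q)$ |
| a coordinate of $x$ | $1/(4r)$ |

For every $d$, we have $\langle c_{\lambda d},x\rangle^2\le r\cdot\|x\|^2/(4r)\le rQ(u)$. Follow $z$ from any node $\nu$ down to a leaf $\lambda$. Telescoping writes $y_\nu$ as a sum of at most one listed form per height, plus $\langle c_{\lambda z_0},x\rangle$. By Cauchy–Schwarz,
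$$y_\nu^2\le\Big(8q\sum_{h\ge1}(2/3)^h+4q+r\Big)Q(u)=(20q+r)Q(u)\le11rQ(u).$$
In particular, $Q(u)=0$ forces $u=0$.

Each $v\in\mathcal V$ is a probe, the form $y_{\rm root}$, or a difference of two of the forms just bounded. Hence $\langle u,v\rangle^2\le44rQ(u)$, and Assumption 4.3 holds with $\mu=44$.

**Testing.** Flipping one entry of $\omega$ changes only the law of the donor outcomes in that cell. The Kullback–Leibler divergence between the two laws of the data is at most
$$\frac{2m}P\cdot\frac Nm\cdot\frac{(2\delta)^2}2=\frac{4N\delta^2}P\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For a unit $a$ in that cell, $(\hat A_a-\delta)^2+(\hat A_a+\delta)^2\ge2\delta^2$. Its mean squared error, averaged over the two tables, is therefore at least $\delta^2/2$. Averaging over all tables and all units gives
$$\max_\omega\mathcal R\ge\frac{\delta^2}2\ge\min\Big\{\frac18,\frac p{512N}\Big\}.\qquad∎$$
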